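# Blockwise Error-based Knockoffs: Finite-Sample FDP Control with Oracle Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Error-based knockoffs (Zhao et al. 2022) score a feature by the change in prediction error when it is replaced by its knockoff. The stated FDR and FDP guarantees rest on an independence claim that fails, and the FDP thresholds shrink in proportion to the exceedance probability $\alpha$. We address both problems by re-randomizing a small random block of the other features whenever a feature is scored. For a known covariate law, the resulting procedures control $k$-FWER, FDP and FDR in finite samples for every predictor and every response. When a fixed fraction of the $p$ features is informative, the FDP procedure attains the power of an oracle threshold provided $D\log(e/\alpha)=o(p)$, where $D$ measures the interaction order of the response. This condition is sharp in order: beyond it, there are models in which every valid procedure has vanishing power.

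## 1 Introduction

A selected set of features is useful only if few of its members are spurious. The false discovery rate (FDR) bounds the false discovery proportion (FDP) on average. A guarantee for the data set at hand requires $\mathbb P\{\mathrm{FDP}>q\}\le\alpha$, or a bound on the probability of $k$ or more false discoveries ($k$-FWER).

The cost of such guarantees depends on the joint law of the $p$-values. The thresholds of Lehmann and Romano (2005) are proportional to $\alpha$, and their FDP version needs a further correction under arbitrary dependence (see also Romano and Shaikh 2006). Independent $p$-values allow much larger thresholds (Guo and Romano 2007). Tests built from one fitted predictor, however, are not independent.

### 1.1 Knockoff Filter

Knockoffs (Barber and Candès 2015; Candès et al. 2018) provide one independent fair sign per irrelevant feature. These signs yield $k$-FWER control (Janson and Su 2016) and FDP control (Katsevich and Ramdas 2020; Luo et al. 2023; Li, Maathuis and Goeman 2024).

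The conditional randomization test (CRT) of Candès et al. (2018) and its holdout version (Tansey et al. 2022) provide full $p$-values, and can be more powerful (Wang and Janson 2022). Their dependence can be handled for the FDR by conditional calibration or e-values (Fithian and Lei 2022; Ahn, Lin and Mei 2022). Those guarantees concern only the mean of the FDP.

Zhao et al. (2022) proposed error-based statistics meant to give full $p$-values and independence together. Three issues remain.

- *Marginal vs. joint validity.* Error differences lack the flip-sign property, as Reyero-Lobo, Thirion and Neuvial (2026) note for the related statistic of Watson and Wright (2021). Supplementary Material B gives a counterexample to Proposition 2 and Theorem 1 of Zhao et al. Their FDP theorem is deduced from the same proposition.
- *Confidence vs. power.* Corrections for arbitrary dependence lose power as $\alpha$ decreases. Knockoff filters can lose power on correlated designs (Li and Fithian 2021; Spector and Janson 2022).
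- *Consistency vs. efficiency.* The power theorem of Zhao et al. fixes the signals and lets the sample size grow. It does not cover signals near the detection threshold.

### 1.2 Main Contributions

This paper repairs and strengthens Theorems 1–3 and 6 of Zhao et al., which concern a known covariate law.

- *Finite-sample control.* For a partition into $G$ blocks, the numerator $k\alpha$ of the $k$-FWER thresholds increases to $\max\{k\alpha,\,k-\sqrt{2kG\log(1/\alpha)}\}$ (Theorem 1). A simultaneous bound gives FDP and FDR control with $G$ chosen from the data (Theorem 2).
- *Oracle power.* The FDP procedure matches the best fixed threshold chosen with knowledge of the truth (Theorem 3). We assume neither a stable predictor nor weak dependence among the original statistics. Theorem 4 gives a finite-sample bound for sparse signals.
- *Optimality.* The interaction condition cannot be weakened in order, and the limiting power cannot be raised uniformly (Theorem 5). In an explicit linear model, two standard families of FDP procedures have power tending to zero while ours attains the oracle (Proposition 3).

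| Proved property | Knockoff FDP rules | CRT, arbitrary-dependence correction | Calibrated CRT | Zhao et al. | This paper |
|---|---|---|---|---|---|
| Full $p$-values | × | ✓ | ✓ | ✓ | ✓ |
| Finite-sample FDR control | ✓ | ✓ | ✓ | × | ✓ |
| Finite-sample FDP control | ✓ | ✓ | by Markov's inequality | × | ✓ |
| FDP control with oracle power | × | × | × | × | ✓ |

Several ingredients come from earlier work. Bates et al. (2020) mask data to obtain independent randomization $p$-values, and Li et al. (2022) mask by random knockoff swaps. Conditioning on latent variables follows Gimenez, Ghorbani and Zou (2019), and our Gaussian construction is a form of the whitening of Li and Fithian (2021). Applying Hölder's inequality across internally independent classes is the method of S. Janson (2004). The bound on the number of irrelevant features follows Genovese and Wasserman (2004) and Blanchard, Neuvial and Roquain (2020).

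What is new, to our knowledge, is that masking a vanishing random fraction of the features makes the FDP concentrate at no first-order cost in power, together with the sharp condition under which this is possible.

## 2 Preliminaries

### 2.1 Problem Statement

Let $(\mathbf x_i,Y_i)$, $i\le n$, be i.i.d. copies of $(\mathbf x,Y)$, where $\mathbf x=(X_1,\dots,X_p)^\top$ has a known law. A predictor $f$ has been trained on independent data and is treated as fixed.

**Definition 1** (Candès et al. 2018). Feature $j$ is *irrelevant* if $Y\perp X_j\mid\mathbf x_{-j}$, and *informative* otherwise.

Write $\mathcal N$ and $\mathcal S$ for the irrelevant and informative sets, with sizes $p_0$ and $s$. For a selected set $\widehat{\mathcal S}$,

$$\mathrm{FDP}=\frac{|\widehat{\mathcal S}\cap\mathcal N|}{|\widehat{\mathcal S}|\vee1},\qquad \mathrm{TPP}=\frac{|\widehat{\mathcal S}\cap\mathcal S|}{s}.$$

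Their means are the FDR and the power. The $k$-FWER is $\mathbb P\{|\widehat{\mathcal S}\cap\mathcal N|\ge k\}$. Throughout, $q,\alpha\in(0,1)$.

### 2.2 Error-based Knockoff Framework

A model-X knockoff $\tilde{\mathbf x}$ satisfies $\tilde{\mathbf x}\perp Y\mid\mathbf x$, and the law of $(\mathbf x,\tilde{\mathbf x})$ is unchanged by swapping any $X_j$ with $\tilde X_j$. Let $\mathcal R_j\mathbf x$ be $\mathbf x$ with $X_j$ replaced by $\tilde X_j$. Apart from scaling and the treatment of ties, the statistic of Zhao et al. sums the *sign score*

$$g_j=\operatorname{sgn}\big(|f(\mathcal R_j\mathbf x)-Y|-|f(\mathbf x)-Y|\big).\tag{1}$$

Their power condition is $\mathbb Eg_j>0$ for all $j\in\mathcal S$.

### 2.3 Stepdown Procedure

Given thresholds $\alpha_1\le\dots\le\alpha_p$, the stepdown procedure selects features in increasing order of $p$-value. It stops just before the first rank $r$ with $P_{(r)}>\alpha_r$. We also use the following inequality, with $H_m=\sum_{l\le m}1/l$.

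**Lemma 1** (Hommel 1983). *For $m$ arbitrarily dependent uniform variables on $[0,1]$, $\mathbb P\{U_{(l)}\le l\gamma/(mH_m)\text{ for some }l\le m\}\le\gamma$.*

## 3 Blockwise Error-based Knockoff Inference

All proofs are in Supplementary Material C.

### 3.1 Blockwise Feature Importance

**Definition 2.** A *separator* for a block $J\subseteq\{1,\dots,p\}$ is a random element $A_J$, generated from $\mathbf x$ and independent randomness, that determines $\mathbf x_{-J}$ and given which the variables $X_j$, $j\in J$, are independent.

We use two constructions.

**(P) Product separators.** Suppose that one variable $A$, generated in this way, makes all $p$ features conditionally independent. Take $A_J=(A,\mathbf x_{-J})$. Every knockoff sampler gives such an $A$, namely the list of unordered pairs $\{X_j,\tilde X_j\}$. For independent features, $A$ can be constant.

**(G) Gaussian separators.** Let $\mathbf x\sim N(0,\Omega^{-1})$, scaled so that $\Omega_{jj}=1$. For $j\in J$ put

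$$\lambda_j=\sum_{k\in J\setminus j}|\Omega_{jk}|,\qquad \tau_j=\frac1{1+\lambda_j},\qquad T=\operatorname{diag}(\tau_j).$$

Diagonal dominance gives $T^{-1}\succeq\Omega_{JJ}$, so we can draw $\xi\mid\mathbf x\sim N\big(T(\Omega\mathbf x)_J,\;T-T\Omega_{JJ}T\big)$. Then $\operatorname{Cov}(\xi)=\operatorname{Cov}(\xi,\mathbf x_J)=T$ and $\operatorname{Cov}(\xi,\mathbf x_{-J})=0$. Hence $\xi$ is independent of $A_J=(\mathbf x_{-J},\mathbf x_J-\xi)$, which is a separator.

Let $\mathsf E_j$ average $X_j$ over its law given $A_{\{j\}}$, holding all other arguments fixed. A *score* is a function $g_j(\mathbf x,A,y)$ with $\mathsf E_jg_j=0$. The argument $A$ is absent in case (G). The sign score (1) is one example. Another is the *loss score* $\mathsf E_j\ell-\ell$ for a loss $\ell=\ell(f(\mathbf x),y)$.

**Algorithm 1** ($p$-values for a block $J$).

1. For each row $i$, draw $A_{J,i}$. Then draw a fresh copy $\mathbf x'_{J,i}$ from the law of $\mathbf x_J$ given $A_{J,i}$.
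2. For $j\in J$, form $\mathbf x_i^j$ from $\mathbf x_i$ by substituting the copies in the coordinates $J\setminus j$. Put $S_j=\sum_i g_j(\mathbf x_i^j,A_i,Y_i)$.
3. Let $S_j^*$ be the same sum after each $X_{ij}$ is redrawn independently from its law given $A_{J,i}$. Write $\mathbb P^*$ for probability over this redraw.
4. Return $P_j=\mathbb P^*\{S_j^*>S_j\}+U_j\,\mathbb P^*\{S_j^*=S_j\}$, with independent uniform $U_j$.

For the score (1), this is a one-sided sign test with ties dropped. With singleton blocks we recover the error differences of Zhao et al. or, for loss scores in case (G), the holdout randomization test.

Apply Algorithm 1 to each block of a partition. Let $R(t)=|\{j:P_j\le t\}|$ and $V(t)=|\{j\in\mathcal N:P_j\le t\}|$.

**Proposition 1.** *Fix a partition into at most $G$ blocks. For $j\in\mathcal N$, $P_j$ is uniform and independent of the vector of the other $p$-values in its block. If $k>0$ and $p_0t\le x\le k$, then*

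$$\mathbb P\{V(t)\ge k\}\le\exp\Big(-\frac{(k-x)^2}{2kG}\Big).\tag{2}$$

**Theorem 1.** *For such a partition, the stepdown procedure with*

$$\alpha_r=\frac{\max\{k\alpha,\;k-\sqrt{2kG\log(1/\alpha)}\}}{\min\{p,\;p+k-r\}}$$

*has $k$-FWER at most $\alpha$.*

For FDP control we use several partitions at once. Level $a=0$ consists of singletons. At level $a=1,\dots,\lceil\log_2p\rceil$, assign the features independently and uniformly to $G_a=\lceil p/2^a\rceil$ blocks. A subscript $a$ marks the quantities of level $a$. Put

$$\gamma_a=\frac{\alpha}{(a+1)(a+2)},\qquad u_{a,l}=l-\sqrt{2l\log\frac{l(l+1)}{\gamma_a}}\quad(l=1,2,\dots),$$

$$B_0(x)=\lfloor xH_p/\gamma_0\rfloor,\qquad B_a(x)=G_a\min\{l\ge1:G_au_{a,l}\ge x\}\quad(a\ge1).$$

**Algorithm 2** (selection).

1. Let $\hat p_a$ be the largest integer $m\le p$ such that $m\le p-R_a(t)+B_a(mt)$ for all $t\in[0,1]$. Set $\overline V_a(t)=B_a(\hat p_at)$.
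2. Let $\widehat{\mathcal S}_a$ be the largest set $\{j:P_{a,j}\le t\}$ with $\overline V_a(t)\le qR_a(t)$. It is empty if there is no such $t$.
3. Return the union $\widehat{\mathcal S}$ of a largest $\widehat{\mathcal S}_a$ and $\mathcal Z=\{j:P_{0,j}<\gamma_0/(pH_p)\}$.

**Theorem 2.** *For all $n$ and $p$, all scores, and every law of $Y$ given $\mathbf x$,*

$$\mathbb P\{V_a(t)\le\overline V_a(t)\text{ for all }a\text{ and }t\}\ge1-\alpha.$$

*On this event, $\widehat{\mathcal S}$ and every $\widehat{\mathcal S}_a$ have $\mathrm{FDP}\le q$. If $\alpha<q$, running Algorithm 2 with target $(q-\alpha)/(1-\alpha)$ gives $\mathrm{FDR}\le q$.*

**Remark 1.** Only observed $p$-values need to be checked as values of $t$. With the sign score, the procedure uses one fit and $O(np\log p)$ evaluations of $f$.

### 3.2 Power Analysis

Re-randomizing other features can weaken the signal of feature $j$. We bound this loss by the interactions in the response.

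Suppose $Y$ given $\mathbf x$ has density $L(\mathbf x,y)$ with respect to a probability measure $\nu$. Let $\mathbb Q$ be the law under which $Y\sim\nu$ is independent of everything else. Write $\|\cdot\|_r$ for the $L_r(\mathbb Q)$ norm and $\|\cdot\|=\|\cdot\|_2$. Assume $\|L\|<\infty$. For $j\ne k$, define:

- in case (P), $I_j=\|(1-\mathsf E_j)L\|^2$ and $I_{jk}=\|(1-\mathsf E_j)(1-\mathsf E_k)L\|^2$;
- in case (G), $I_j=\|\partial_jL\|^2$ and $I_{jk}=\|\partial_j\partial_kL\|^2+2|\Omega_{jk}|I_j$, assuming square-integrable weak derivatives up to order two.

**Definition 3.** With the $\Omega$ terms omitted in case (P), the *interaction order* is

$$D=1+\sum_jI_j+\frac1p\sum_{j\ne k}\big(nI_{jk}+|\Omega_{jk}|\big).$$

**Remark 2.** The quantity $D$ does not involve $f$, and the algorithms do not use it. Two examples with $p=O(n)$ indicate its size.

- In case (P), suppose $I_j=O(1/n)$ and the Hoeffding decomposition $L=\sum_UL_U$ given $(A,Y)$ has order at most $d$. Since $\sum_{k\ne j}I_{jk}=\sum_{U\ni j}(|U|-1)\|L_U\|^2\le dI_j$, we get $D=O(d)$.
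- In case (G), let $Y=m(\beta^\top\mathbf x)+N(0,1)$ with $m,m',m''$ bounded and $\max_j|\beta_j|=O(n^{-1/2})$. Taking $\nu=N(0,1)$ gives $D=O(1+p^{-1}\sum_{j\ne k}|\Omega_{jk}|)$. This is $O(1)$ for the design $\Omega_{jk}=0.5^{|j-k|}$ used by Zhao et al.

For $j\in J$, let $h_j$ be $g_j(\mathbf x^j,A,Y)$ minus its mean under the redraw in Algorithm 1.

**Proposition 2.** *For a fixed block $J\ni j$,*

$$|\mathbb Eh_j-\mathbb Eg_j|^2\le\|g_j\|^2\sum_{k\in J\setminus j}I_{jk}.$$

Now let $n,p\to\infty$. The model, the scores and $\alpha$ may vary along the sequence.

**Condition 1.** The scores are scaled so that $\mathbb Eg_j^2=1$. For a constant $C$, $\|L\|\le C$ and $\max_j\|g_j\|_8\le C$.

Scaling does not change the $p$-values. The bound on $L$ holds for classification with boundedly many classes, and for bounded conditional densities on a bounded range. The bound on the sign score holds whenever the probability of a tie stays away from one.

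**Condition 2.** $p_0/p\to\pi_0\in(q,1)$. The empirical law of the drifts $\mu_j=\sqrt n\,\mathbb Eg_j$, $j\in\mathcal S$, converges weakly to a law $\Lambda$ on $\mathbb R$.

These are the drifts of the original, unmasked statistics. Put

$$F_1(t)=\int\Phi\big(\mu+\Phi^{-1}(t)\big)\Lambda(d\mu),\qquad F(t)=\pi_0t+(1-\pi_0)F_1(t),$$

$$\bar\pi=\inf_{0<t<1}\frac{1-F(t)}{1-t},\qquad t^*=\sup\{t\in(0,1):\bar\pi t<qF(t)\},$$

with $\sup\emptyset=0$. The following is our main result.

**Theorem 3.** *Assume Conditions 1 and 2 and*

$$D\log(e/\alpha)=o(p).\tag{3}$$

*Run Algorithm 2 with target $q$, or with targets tending to $q$. Then $|\widehat{\mathcal S}|/p\ge F(t^*)-o_{\mathbb P}(1)$.*

*If also $\Lambda((0,\infty))=1$, then $t^*$ is the unique root in $(0,1)$ of $\pi_0t=qF(t)$. For every $\epsilon>0$, with probability at least $1-\alpha-o(1)$, the FDP is at most its target and*

$$\mathrm{TPP}\ge F_1(t^*)-\epsilon.$$

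**Remark 3.** Positivity of $\Lambda$ is the local form of the power condition of Zhao et al. In that case $t^*$ is the largest fixed threshold at which the limiting ratio of expected false discoveries to expected discoveries is at most $q$. We call $F_1(t^*)$ the *oracle power*. It does not depend on $\alpha$, and when $D=O(1)$ it is attained even for $\alpha=e^{-o(p)}$. Letting $\alpha\to0$ slowly gives the same power under FDR control.

**Remark 4.** Take $\pi_0=0.9$, $\Lambda=\delta_{2.5}$, $q=0.1$ and $\alpha=0.05$. The oracle power is about $0.50$. The FDP thresholds used by Zhao et al. give the limiting equation $t=\alpha qF(t)/\{1-(1-q)F(t)\}$. Its solution has power about $0.07$, even for independent one-sided $p$-values.

The next result covers sparse problems and does not use Conditions 1 and 2.

**Theorem 4.** *Use the sign score (1).*

*(i) Fix $p$, $f$ and the model. If $\mathbb Eg_j>0$ for all $j\in\mathcal S$, the power of $\widehat{\mathcal S}$ tends to one as $n\to\infty$.*

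*(ii) Let $\epsilon\in(0,1)$, and let $a\ge1$ satisfy $qs\ge2G_a\{165+16\log(1/\gamma_a)\}$. Suppose that*

$$\sqrt n\,\mathbb Eg_j\ge\sqrt{2\log\frac{8p}{qs}}+\sqrt{2\log\frac1\epsilon}+1\qquad(j\in\mathcal S).$$

*Then $\widehat{\mathcal S}_a$ has power at least $1-2\epsilon-\frac{2n}{sG_a}\sum_{j\ne k}I_{jk}$.*

### 3.3 Optimality Analysis

Let $\mathbf x$ be uniform on $\{-1,1\}^p$, with $A$ constant. Divide the features into $p/d$ groups of size $d$, and let $\chi_c$ be the product of the features in group $c$. For a set $\mathcal C$ of active groups, fixed $\mu>0$ and $n\ge\mu^2p^2$, let

$$Y=\frac{\mu}{\sqrt n}\sum_{c\in\mathcal C}\chi_c+N(0,1).\tag{4}$$

Use $f=\sum_c\chi_c$, summed over all groups, and the loss $-yf$. The score of a feature in group $c$ is then proportional to $y\chi_c$.

**Theorem 5.** *If the fraction of active groups tends to $1-\pi_0$, with $\pi_0\in(q,1)$, then (4) satisfies Conditions 1 and 2 with $\Lambda=\delta_\mu$ and $D=O(d)$. Consider any rule based on the $n$ rows that has $\mathbb P\{\mathrm{FDP}>q\}\le\alpha$ for every $\mathcal C$.*

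*(i) Its power is at most $\{\mu^2p/(2d)+\log2\}/\log(1/\alpha)$. This tends to zero if $d\log(1/\alpha)/p\to\infty$.*

*(ii) Let $d=1$ and $\alpha\to0$, and let features be active independently with probability $1-\pi_0$. Then $\limsup\mathbb E|\widehat{\mathcal S}\cap\mathcal S|/\mathbb Es\le F_1(t^*)$.*

Part (i) matches (3) in order. Part (ii) is the familiar two-groups bound, included to show that the limit in Theorem 3 cannot be raised over the whole class.

**Proposition 3.** *Let $n=p^2$, $\alpha=1/p$, $\rho=p^{-1/2}$ and $\Omega=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$. Let $\mathbf x\sim N(0,\Omega^{-1})$ and $Y=\mu n^{-1/2}\sum_{j\in\mathcal S}X_j+N(0,1)$, with $\mu>0$ fixed and $p_0/p\to\pi_0\in(q,1)$.*

*(i) With separators (G), $f=\sum_jx_j$ and the loss $-yf$, Algorithm 2 has power at least $F_1(t^*)-o(1)$, where $\Lambda=\delta_\mu$.*

*(ii) Take any $p$-values valid for the hypotheses of Definition 1. Apply any rule that controls the FDP for all joint laws with super-uniform null coordinates. Its power tends to zero.*

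*(iii) Take any row-wise model-X knockoffs, any flip-sign statistics $W$, and any constant $c<1$. Every rule that selects $\{j:W_j\ge\tau\}$, for a data-dependent $\tau>0$ with $|\{j:W_j\le-\tau\}|\le c\,|\{j:W_j\ge\tau\}|$, has power tending to zero.*

**Remark 5.** Part (ii) covers every CRT statistic combined with a correction for arbitrary dependence. Part (iii) covers the knockoff filter and the threshold rules of Katsevich and Ramdas (2020) and Luo et al. (2023). Its mechanism is the one identified for fixed designs by Li and Fithian (2021).

## 4 Conclusion

Re-randomizing small random blocks gives error-based statistics finite-sample control of $k$-FWER, FDP and FDR. Under (3), FDP control costs no power to first order, and (3) is sharp in order.

The constants in Algorithm 2 are not optimized, so its gain requires many discoveries, and we report no experiments. We assume a known covariate law. The estimated-covariance setting of Theorems 4 and 5 of Zhao et al. is not treated here.

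## References

- Ahn, T., Lin, L. and Mei, S. (2022). Near-optimal multiple testing in Bayesian linear models with finite-sample FDR control. arXiv:2211.02778.
- Barber, R. F. and Candès, E. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43.
- Bates, S., Sesia, M., Sabatti, C. and Candès, E. (2020). Causal inference in genetic trio studies. *PNAS* 117.
- Blanchard, G., Neuvial, P. and Roquain, E. (2020). Post hoc confidence bounds on false positives using reference families. *Ann. Statist.* 48.
- Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *JRSS B* 80.
- Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Ann. Statist.* 50.
- Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. *Ann. Statist.* 32.
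- Gimenez, J. R., Ghorbani, A. and Zou, J. (2019). Knockoffs for the mass. *AISTATS*.
- Guo, W. and Romano, J. (2007). A generalized Sidak–Holm procedure and control of generalized error rates under independence. *Stat. Appl. Genet. Mol. Biol.* 6.
- Hommel, G. (1983). Tests of the overall hypothesis for arbitrary dependence structures. *Biom. J.* 25.
- Janson, L. and Su, W. (2016). Familywise error rate control via knockoffs. *Electron. J. Stat.* 10.
- Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* 24.
- Katsevich, E. and Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Ann. Statist.* 48.
- Lehmann, E. L. and Romano, J. (2005). Generalizations of the familywise error rate. *Ann. Statist.* 33.
- Li, J., Maathuis, M. and Goeman, J. (2024). Simultaneous false discovery proportion bounds via knockoffs and closed testing. *JRSS B* 86.
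- Li, S., Sesia, M., Romano, Y., Candès, E. and Sabatti, C. (2022). Searching for robust associations with a multi-environment knockoff filter. *Biometrika* 109.
- Li, X. and Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.
- Luo, D., Ebadi, A., Emery, K., He, Y., Noble, W. S. and Keich, U. (2023). Competition-based control of the false discovery proportion. *Biometrics* 79.
- Reyero-Lobo, A., Thirion, B. and Neuvial, P. (2026). Semi-knockoffs: a model-agnostic conditional independence testing method with finite-sample guarantees. arXiv:2601.23124.
- Romano, J. and Shaikh, A. (2006). Stepup procedures for control of generalizations of the familywise error rate. *Ann. Statist.* 34.
- Spector, A. and Janson, L. (2022). Powerful knockoffs via minimizing reconstructability. *Ann. Statist.* 50.
- Tansey, W., Veitch, V., Zhang, H., Rabadan, R. and Blei, D. (2022). The holdout randomization test for feature selection in black box models. *J. Comput. Graph. Statist.* 31.
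- Wang, W. and Janson, L. (2022). A high-dimensional power analysis of the conditional randomization test and knockoffs. *Biometrika* 109.
- Watson, D. and Wright, M. (2021). Testing conditional independence in supervised learning algorithms. *Mach. Learn.* 110.
- Zhao, X., Chen, H., Wang, Y., Li, W., Gong, T., Wang, Y. and Zheng, F. (2022). Error-based knockoffs inference for controlled feature selection. *AAAI*. arXiv:2203.04483.

## Supplementary Material A: Notation

Fix a block $J$ and consider one row $(A_J,\mathbf x,\mathbf x'_J,Y)$. Its true law has density $L(\mathbf x,Y)$ with respect to $\mathbb Q$.

| Notation | Meaning |
|---|---|
| $\langle\cdot,\cdot\rangle$ | inner product of $L_2(\mathbb Q)$, so that $\mathbb E\phi=\langle L,\phi\rangle$ |
| $\mathsf M_k$, for $k\in J$ | average of $X_k$ over its law given $A_J$, all else fixed |
| $\mathsf K_j$ | $\prod_{k\in J\setminus j}\mathsf M_k$ |
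| $h_j$ | $(1-\mathsf M_j)\,g_j(\mathbf x^j,A,Y)$ |
| $h_j^\circ$ | $(1-\mathsf M_j)\,g_j(\mathbf x,A,Y)$ |

The $\mathsf M_k$ are commuting orthogonal projections on $L_2(\mathbb Q)$. Hence, for $K\subseteq J$, the Efron–Stein inequality holds:

$$\Big\|\phi-\prod_{k\in K}\mathsf M_k\,\phi\Big\|^2\le\sum_{k\in K}\|(1-\mathsf M_k)\phi\|^2.\tag{5}$$

In case (P), $\mathsf M_k=\mathsf E_k$, and we set $\lambda_j=0$. In case (G), the Gaussian Poincaré inequality bounds both $\|(1-\mathsf M_k)\phi\|$ and $\|(1-\mathsf E_k)\phi\|$ by $\|\partial_k\phi\|$, for functions $\phi(\mathbf x,y)$.

We also use this consequence of the data-processing inequality, valid for any event $E$:

$$\mathbb P_1(E)\le\frac{\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2}{\log(1/\mathbb P_0(E))}.\tag{6}$$

## Supplementary Material B: The Unmasked Statistics Are Not Independent

Let $\mathbf x$ be uniform on $\{-1,1\}^p$, and let $Y$ be an independent fair sign. Then $\tilde{\mathbf x}=-\mathbf x$ is a valid knockoff and all features are irrelevant. Least squares on the single regressor $\prod_jx_j$, with an odd training size, gives $f=b\prod_jx_j$ with $b\ne0$.

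Replacing any one feature changes $f$ to $-f$, so all $p$ statistics coincide. For odd $n$, their common value is positive with probability $1/2$. If $p\ge1/q$, the knockoff threshold then selects every feature. The FDR is therefore $1/2$, however small $q$ is.

## Supplementary Material C: Proofs

**Proof of Proposition 1.** Let $j\in J$ be irrelevant. The relations $Y\perp X_j\mid\mathbf x_{-j}$ and $Y\perp A_J\mid\mathbf x$ give $Y\perp(X_j,A_J)\mid\mathbf x_{-j}$. By Definition 2, the law of $X_j$ given $(A_J,\mathbf x_{-j},\mathbf x'_J,Y)$ is therefore its law given $A_J$.

Condition on these variables in all rows and on $U_k$, $k\ne j$. This fixes every $P_k$ with $k\in J\setminus j$, because $\mathbf x^k$ uses the copy of $X_j$. It leaves $S_j$ with the law of $S_j^*$, so $P_j$ is conditionally uniform.

The contribution $V_J$ of block $J$ to $V(t)$ is thus $\mathrm{Bin}(|J\cap\mathcal N|,t)$. For $\theta\ge0$, Hölder's inequality gives

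$$\mathbb Ee^{\theta V(t)/G}\le\prod_J\big(\mathbb Ee^{\theta V_J}\big)^{1/G}\le\exp\{x(e^\theta-1)/G\}.$$

The case $x=0$ is trivial. Otherwise apply Markov's inequality with $\theta=\log(k/x)$, and use $k\log(k/x)-k+x\ge(k-x)^2/(2k)$. ∎

**Proof of Theorem 1.** Let $x$ be the numerator of $\alpha_r$. Suppose at least $k$ irrelevant features are selected. The $k$th of them has rank $r\le p-p_0+k$, so its $p$-value is at most $\alpha_r\le x/p_0$. Thus $V(x/p_0)\ge k$. This event has probability at most $\alpha$, by Markov's inequality if $x=k\alpha$ and by (2) otherwise. ∎

**Proof of Theorem 2.** Assume $p_0\ge1$, since otherwise there is nothing to prove. Condition on the partitions. We claim that at each level, with probability at least $1-\gamma_a$,

$$V_a(t)\le B_a(p_0t)\quad\text{for all }t.\tag{7}$$

At level $0$, a violation at $t$ means that $l=V_0(t)$ exceeds $p_0tH_p/\gamma_0$. The $l$th smallest irrelevant $p$-value is then below $l\gamma_0/(p_0H_p)$, and Lemma 1 applies.

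At level $a\ge1$, for each $l$ with $u_{a,l}\ge0$ put $t_l=\min\{1,G_au_{a,l}/p_0\}$. By (2),

$$\mathbb P\{V_a(t_l)\ge G_al\}\le\frac{\gamma_a}{l(l+1)}.$$

These bounds sum to at most $\gamma_a$. If $B_a(p_0t)=G_al$, then $t\le t_l$. This proves the claim.

Since $\sum_a\gamma_a\le\alpha$, (7) holds at all levels with probability at least $1-\alpha$. On that event,

$$p_0\le p-R_a(t)+V_a(t)\le p-R_a(t)+B_a(p_0t)\quad\text{for all }t,$$

so $p_0\le\hat p_a$. Monotonicity of $B_a$ gives $V_a\le\overline V_a$.

Whenever $V_a\le\overline V_a$ at all levels, each $\widehat{\mathcal S}_a$ has FDP at most $q$. Moreover $\overline V_0(t)=0$ for $t<\gamma_0/(pH_p)$. Hence $\mathcal Z$ contains no irrelevant feature, and adding it cannot raise the FDP. Finally, a target $q'$ gives $\mathrm{FDR}\le q'+(1-q')\alpha$, which equals $q$ for the stated choice. ∎

**Proof of Proposition 2.** Put $\Pi=(1-\mathsf M_j)\mathsf K_j$ and $\Delta=(1-\mathsf E_j)L$. Averaging over the copies gives $\mathbb Eh_j=\langle L,\Pi g_j\rangle=\langle\Pi L,g_j\rangle$. Since $\mathsf E_jL$ does not depend on $X_j$, we have $\Pi L=\Pi\Delta$. Since $\mathsf E_jg_j=0$, we have $\mathbb Eg_j=\langle\Delta,g_j\rangle$.

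By Cauchy–Schwarz it suffices to bound $\|\Delta-\Pi\Delta\|^2$. The decomposition $\Delta-\Pi\Delta=(1-\mathsf K_j)\Delta+\mathsf K_j\mathsf M_j\Delta$ is orthogonal, so (5) gives

$$\|\Delta-\Pi\Delta\|^2\le\sum_{k\in J\setminus j}\|(1-\mathsf M_k)\Delta\|^2+\|\mathsf M_j\Delta\|^2.\tag{8}$$

In case (P), the last term vanishes and the summands equal $I_{jk}$.

In case (G), $X_j=e_j-\sum_{k\ne j}\Omega_{jk}X_k$, where $e_j=(\Omega\mathbf x)_j\sim N(0,1)$ is independent of $\mathbf x_{-j}$. Differentiating $\mathsf E_jL$ under the integral gives

$$\partial_k\Delta=(1-\mathsf E_j)\partial_kL+\Omega_{jk}\mathsf E_j\partial_jL.$$

The two terms are orthogonal. Two applications of the Poincaré inequality yield

$$\|(1-\mathsf M_k)\Delta\|^2\le\|\partial_j\partial_kL\|^2+\Omega_{jk}^2I_j.$$

Next, $\xi_j\sim N(0,\tau_j)$ and $e_j-\xi_j\sim N(0,1-\tau_j)$ are independent of each other and of $\mathbf x_{-j}$. The operator $\mathsf M_j$ averages over $\xi_j$. It therefore multiplies the squared norm of the degree-$r$ Hermite component in $e_j$ by $(1-\tau_j)^r$, and keeps different degrees orthogonal. Since $1-\tau_j\le\lambda_j$, every function $\phi(\mathbf x,y)$ with $\mathsf E_j\phi=0$ satisfies

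$$\|\mathsf M_j\phi\|^2\le\lambda_j\|\phi\|^2.\tag{9}$$

In particular $\|\mathsf M_j\Delta\|^2\le\lambda_jI_j$. Substitute both bounds into (8) and use $\Omega_{jk}^2\le|\Omega_{jk}|$. ∎

Inequality (9) also holds trivially in case (P). The next lemma is the main step towards Theorem 3.

**Lemma 2.** *Assume Conditions 1 and 2. Assign the features independently and uniformly to $G$ blocks, where $D/G\to0$ and $G/p\to0$. Then $R(t)/p\to F(t)$ in probability for each $t\in(0,1)$.*

**Proof.** *Step 1: most features are barely affected.* For $j$ in block $J$, put

$$\varepsilon_j=n\sum_{k\in J\setminus j}I_{jk}+\sum_{k\in J}I_k+\lambda_j.$$

Two distinct features share a block with probability $1/G$. Hence the mean of $p^{-1}\sum_j\varepsilon_j$ is at most $D/G+D/p$. Call $j$ *good* if $\varepsilon_j\le\eta:=\sqrt{D/G}$. By Markov's inequality, the expected number of other features is $o(p)$.

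Now condition on the partition. All limits in Steps 2 and 3 are uniform over partitions, over good $j$, and over good $k\ne j$ in the same block.

*Step 2: moments.* Proposition 2 gives $|\sqrt n\,\mathbb Eh_j-\mu_j|\le C\sqrt\eta$. Under $\mathbb Q$, the triples $(\mathbf x^j,A_J,Y)$ and $(\mathbf x,A_J,Y)$ have the same law. Hence $\|h_j\|_8\le2C$. By Cauchy–Schwarz and Jensen, $\mathbb Eh_j^4$ and $\mathbb E\,\mathsf M_j(h_j^4)$ are at most $16C^5$.

Let $\bar L=\prod_{k\in J}\mathsf M_kL$, which is a function of $(A_J,Y)$. By (5), $\|L-\bar L\|^2\le\sum_{k\in J}I_k\le\eta$. Neither $\bar L$ nor $h_k$ depends on $X_j$, and $\mathsf M_jh_j=0$. Therefore

$$\langle\bar L,h_j\rangle=\langle\bar L,h_jh_k\rangle=0,\qquad \langle\bar L,\mathsf M_j(h_j^2)\rangle=\langle\bar L,h_j^2\rangle=\langle\bar L,(h_j^\circ)^2\rangle.$$

The last equality uses the equality in law noted above. Replacing $\bar L$ by $L$ changes each of these quantities by $O(\sqrt\eta)$.

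Also $g_j-h_j^\circ=\mathsf M_jg_j$. By (9) and interpolation,

$$\|\mathsf M_jg_j\|_4\le\|\mathsf M_jg_j\|^{1/3}\,\|g_j\|_8^{2/3}\to0.$$

Thus $|\mathbb E(h_j^\circ)^2-\mathbb Eg_j^2|\le\|L\|\,\|\mathsf M_jg_j\|_4\,\|g_j+h_j^\circ\|_4\to0$. Altogether,

$$\operatorname{Var}h_j\to1,\qquad \operatorname{Cov}(h_j,h_k)\to0,\qquad \mathbb E\,\mathsf M_j(h_j^2)\to1.$$

*Step 3: pairs of $p$-values.* Let $Z_j=n^{-1/2}\sum_ih_{ij}$, where $h_{ij}$ is the value of $h_j$ on row $i$. Lyapunov's theorem gives $(Z_j-\mu_j,Z_k-\mu_k)\Rightarrow N(0,I_2)$.

Centering does not change $P_j$. Under $\mathbb P^*$, the centered summands are independent. Their average variance tends to one in probability, by Step 2 and Chebyshev's inequality. Their average third absolute moment is $O_{\mathbb P}(1)$. The Berry–Esseen theorem therefore gives $P_j=1-\Phi(Z_j)+o_{\mathbb P}(1)$. Consequently, for some deterministic $\delta\to0$,

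$$\big|\mathbb P\{P_j\le t\}-\Phi(\mu_j+\Phi^{-1}(t))\big|\le\delta,\qquad \big|\operatorname{Cov}(\mathbf 1\{P_j\le t\},\mathbf 1\{P_k\le t\})\big|\le\delta.$$

*Step 4: summing over blocks.* The number of good $j\in J$ with $P_j\le t$ has standard deviation at most $\sqrt{|J|}+\sqrt\delta\,|J|$. Whatever the dependence between blocks, the total has standard deviation at most $\sqrt{Gp}+\sqrt\delta\,p=o(p)$.

Irrelevant features have $\mu_j=0$. Condition 2 thus gives $p^{-1}\sum_j\Phi(\mu_j+\Phi^{-1}(t))\to F(t)$. Together with Step 1, this proves the lemma. ∎

**Proof of Theorem 3.** Put $w=p/\{D\log(e/\alpha)\}\to\infty$. Let $a$ be the largest level with $G_a\ge D\sqrt w$. For large $p$, we have $a\ge1$ and $G_a<2D\sqrt w$, so Lemma 2 applies at this level.

Let $m=p/G_a\asymp\sqrt w\log(e/\alpha)$. Then $a=O(\log m)$ and $\log(1/\gamma_a)=o(m)$. Hence $u_{a,l}/l\to1$ whenever $l\asymp m$. It follows that $B_a(xp)/p\to x$ for each $x>0$. By monotonicity, the convergence is uniform on $[0,1]$.

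For fixed $t\in(0,1)$, the inequality defining $\hat p_a$ now gives

$$(1-t)\,\hat p_a/p\le1-F(t)+o_{\mathbb P}(1).$$

So $\hat p_a/p\le\bar\pi+o_{\mathbb P}(1)$. If $\bar\pi t<qF(t)$, then $t$ passes step 2 of Algorithm 2 with probability tending to one. In that case $|\widehat{\mathcal S}|\ge R_a(t)$. Letting such $t$ approach $t^*$ proves the first claim, which is trivial if $t^*=0$.

Now let $\Lambda((0,\infty))=1$. For $\mu>0$, the map $t\mapsto\Phi(\mu+\Phi^{-1}(t))$ has derivative $\exp\{-\mu\Phi^{-1}(t)-\mu^2/2\}$, which decreases strictly from $\infty$ to $0$. Dominated convergence gives $(1-F_1(t))/(1-t)\to0$ as $t\to1$, so $\bar\pi=\pi_0$. Also $F(t)/t$ decreases strictly from $\infty$ to $1<\pi_0/q$. Thus $t^*$ is the stated root.

On the event of Theorem 2,

$$|\widehat{\mathcal S}\cap\mathcal S|/p\ge(1-q)F(t^*)-o_{\mathbb P}(1)=(1-\pi_0)F_1(t^*)-o_{\mathbb P}(1).$$

Dividing by $s/p\to1-\pi_0$ completes the proof. ∎

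**Proof of Theorem 4.** For the sign score, Hoeffding's inequality gives $P_j\le\exp\{-S_j^2/(2n)\}$ whenever $S_j\ge0$.

(i) At level $0$, $S_j/n\to\mathbb Eg_j>0$ for $j\in\mathcal S$. Hence $\mathbb P\{\mathcal S\subseteq\mathcal Z\}\to1$.

(ii) Put $t=qs/(8p)$ and $l=\lfloor qs/(2G_a)\rfloor$. Then $l\ge164$, which implies $16\log(l(l+1))\le l$. Also $16\log(1/\gamma_a)\le l$. So $u_{a,l}\ge l/2\ge qs/(8G_a)$, and $\overline V_a(t)\le G_al\le qs/2$.

Let $M$ be the fraction of informative features with $P_{a,j}>t$. If $M\le1/2$, then $t$ passes step 2 of Algorithm 2. In every case, therefore, $\mathrm{TPP}\ge1-2M$.

By Proposition 2 and Markov's inequality over the partition, the event $\sqrt n\,|\mathbb Eh_j-\mathbb Eg_j|>1$ has probability at most $n\sum_{k\ne j}I_{jk}/G_a$. Outside it, Hoeffding's inequality gives $S_j\ge\sqrt{2n\log(1/t)}$ with probability at least $1-\epsilon$, and then $P_{a,j}\le t$. Averaging over $j\in\mathcal S$ bounds $\mathbb EM$ as required. ∎

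**Proof of Theorem 5.** Let $v=\mu n^{-1/2}\sum_{c\in\mathcal C}\chi_c$, so that $|v|\le1$. With $\nu=N(0,1)$, we have $L=\exp(yv-v^2/2)$. This function and its first two derivatives in $v$ have bounded $L_2(\nu)$ norms on $|v|\le1$.

Hence $I_j=O(1/n)$. Likewise $I_{jk}=O(1/n)$ within a group and $I_{jk}=O(1/n^2)$ between groups. This gives $D=O(d)$. The normalized score is $y\chi_c/(1+\mu^2|\mathcal C|/n)^{1/2}$, and its drift tends to $\mu$ on active groups. Conditions 1 and 2 follow.

(i) Under $\mathcal C=\emptyset$, any nonempty selection has FDP one, so it occurs with probability at most $\alpha$. The divergence of the $n$ rows under (4) from this null law is $\mu^2|\mathcal C|/2\le\mu^2p/(2d)$. Apply (6) to the event $\{\widehat{\mathcal S}\ne\emptyset\}$.

(ii) Put $x=\mathbb E|\widehat{\mathcal S}\cap\mathcal N|/(p\pi_0)$ and $y=\mathbb E|\widehat{\mathcal S}\cap\mathcal S|/\{p(1-\pi_0)\}$. Given the design and the status of all other features, testing feature $j$ is a Gaussian shift problem of size $\mu$. The Neyman–Pearson lemma and concavity of $F_1$ give $y\le F_1(x)$.

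FDP control gives $(1-q)\pi_0x\le q(1-\pi_0)y+\alpha$. Therefore $\pi_0x\le qF(x)+\alpha$. This forces $x\le t^*+o(1)$, and hence $y\le F_1(t^*)+o(1)$. ∎

**Proof of Proposition 3.** Write $\Sigma=\Omega^{-1}$. For $p\ge4$, we have $\Sigma\preceq2I$ and $\mathbf 1^\top\Sigma\mathbf 1\le1/\rho$.

(i) The regression function $v$ is centered Gaussian with variance at most $2\mu^2/p$. With $\nu=N(0,1)$, the norms of $L=\exp(yv-v^2/2)$ and of its first two derivatives in $v$ are bounded for large $p$. So $D=O(\rho p)=O(\sqrt p)$, and (3) holds.

The score is proportional to $e_jy$, with $e_j=(\Omega\mathbf x)_j$. We have $\mathbb Ee_jY=\mu/\sqrt n$ on $\mathcal S$ and $\mathbb Ee_j^2Y^2\to1$. Theorem 3 applies with $\Lambda=\delta_\mu$.

(ii) Fix a vector of $p$-values and put $t=\sqrt\alpha$. Consider the law that outputs this vector with probability $t$ and the all-ones vector otherwise. Every coordinate whose fixed value exceeds $t$ is super-uniform under this law. Declare those coordinates null.

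A selection with $(1-q)|\widehat{\mathcal S}|>R(t)$ then has FDP above $q$. So on every fixed input, the rule makes such a selection with probability at most $\alpha/t=\sqrt\alpha$.

Deleting an informative coefficient makes that feature irrelevant and changes the data law by a divergence of at most $\mu^2$. By (6), $\mathbb P\{P_j\le t\}\le(\mu^2+\log2)/\log(1/t)\to0$. Hence $R(t)=o_{\mathbb P}(p)$, and so $|\widehat{\mathcal S}|=o_{\mathbb P}(p)$.

(iii) Swap invariance makes the differences $X_j-\tilde X_j$ centered and uncorrelated. Therefore

$$\sum_j\mathbb E(X_j-\tilde X_j)^2=\mathbb E(\mathbf 1^\top\mathbf x-\mathbf 1^\top\tilde{\mathbf x})^2\le4/\rho.$$

Let $\delta_j$ be the total variation distance between the laws of the augmented data before and after swapping column $j$ with its knockoff. Their divergence is at most $\mu^2\mathbb E(X_j-\tilde X_j)^2/2$. Pinsker's and Jensen's inequalities give $p^{-1}\sum_j\delta_j\le\mu/\sqrt{\rho p}\to0$.

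Let $\Gamma_r$ be the sum of $\operatorname{sgn}W_j$ over the $r$ largest values of $|W_j|$, with ties ordered by index. Swapping $j$ negates $W_j$ and fixes the other statistics. So the $(j,k)$ cross term of $\Gamma_r^2$ is odd under that swap, and its mean is at most $\delta_j$. Thus

$$\mathbb E\Gamma_r^2\le p+p\sum_j\delta_j=o(p^2)$$

uniformly in $r$. Since $|\Gamma_{r+1}-\Gamma_r|\le1$, restricting $r$ to a grid of spacing $\epsilon p$ and then letting $\epsilon\to0$ gives $\max_r|\Gamma_r|=o_{\mathbb P}(p)$. The condition on $\tau$ implies $(1-c)|\widehat{\mathcal S}|\le\max_r|\Gamma_r|$, so the power tends to zero. ∎
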